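# HJ-Gauss Revisited: A Crossing Proof of Picard Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The HJ-Gauss scheme of Molu, Renganathan and Cho approximates a viscous Hamilton-Jacobi (HJ) equation by iterating Gaussian log-expectations with a frozen coefficient. Their convergence theorem assumes a bounded datum, nondegenerate gradients, positive bounded coefficients, Lipschitz bounds, a closed invariant set, and an explicit smallness condition $q<1$. It concludes that the iteration contracts at rate $q$. We give a short proof with the same hypotheses, conclusions and constants. The original calculus argument is replaced by the fact that one probability density cannot exceed another everywhere. The resulting proof takes no derivative and estimates no integral.

## 1 Introduction

Grid-based reachability solvers need memory that is exponential in the state dimension. Molu, Renganathan and Cho [1] propose a sampling alternative for the problem

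$$
v_t+H(t;x,Dv)=\tfrac{\delta}{2}\Delta v,\qquad v(0;\cdot)=g. \tag{HJ-Visc}
$$

Their scheme freezes the coefficient $c=2H/(\delta|Dv|^2)$ at each evaluation state, updates the value to $-c^{-1}\log\mathbb E\,e^{-cg}$ under a Gaussian law, and repeats. Its main guarantee is conditional linear convergence to a fixed point [1, Theorem 2.20]. The analytic part of that theorem is to control how the updated value responds to a change in $c$.

> **Central Contribution: Comparison at a Single Point**
>
> The updated value $u$ is the number that makes $e^{c(u-g)}$ a probability density with respect to the Gaussian law. Two densities cannot be strictly ordered everywhere. For two updates $(c,u)$ and $(c',u')$, there is therefore a point $y$ with
> $$c\,(u-g(y))\le c'\,(u'-g(y)).$$
> Rearranging this inequality gives the required bound on $u-u'$.

**Relation to earlier proofs and inequalities.** The only earlier proof of the theorem that we know is in [1, Appendix B]. It differentiates under the expectation, bounds a logarithmic moment and a tilted mean separately, and applies the mean value theorem.

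*Risk-sensitive planning* has met the same scalar question. Marthe, Bounan, Garivier and Vernade [2, Proposition D.1] bound the change of the entropic risk with its parameter. Their bounds, proved there for discrete laws, imply our inequality (7). Thus the inequality itself is known, and what we offer is its one-point derivation.

*Inequalities for means* give another estimate. For finite averages with $|g|\le G$, the bound of Páles and Pasteczka [3] yields the Lipschitz constant $G^2/2$ in $c$. This recovers the constant $2G/c_{\min}$ needed here only when $Gc_{\min}\le4$.

Both ingredients of our argument are classical. Describing $u$ by a normalization is the *shortfall* description of entropic risk, as in Föllmer and Schied [4]. The crossing of densities is folklore.

**Contributions.** (i) We prove the contraction theorem at full strength (Theorem 2.3). As in [1], the fixed point comes from Banach's theorem, and no other result is cited in the proof. (ii) The same lines cover unbounded Lipschitz data when samples are reused between iterations, under a corresponding smallness condition (Corollary 2.5). (iii) We observe that the hypothesis $q<1$ of [1] fails if the gradient reconstruction is linear and its Lipschitz constant is taken to be at least its operator norm (Proposition B.1). For completeness, we also condense the proof of the concentration bound in [1].

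Section 2 states the results and Section 3 concludes. Appendix A contains the proofs, and Appendix B discusses the scope of the hypotheses.

## 2 Contraction of the Frozen-Coefficient Map

### 2.1 Quasi-Linearization on Evaluation States

Fix $\delta,t>0$, states $x_1,\dots,x_M\in\mathbb R^n$, and a Borel datum $g:\mathbb R^n\to\mathbb R$. Write $H_m(p)\triangleq H(t;x_m,p)$.

A *gradient reconstruction* is a map $\mathcal G:\mathbb R^M\to(\mathbb R^n)^M$ with components $p_m(v)$. On both spaces, $\|\cdot\|_\infty$ is the largest Euclidean norm of a component. Define

$$
\Gamma_m(v)\triangleq\frac{2H_m(p_m(v))}{\delta\,|p_m(v)|^2},\qquad
\Lambda_m(v)\triangleq-\frac{1}{\Gamma_m(v)}\log\mathbb E_{\zeta\sim\mathcal N(x_m,\delta tI_n)}\Big[e^{-\Gamma_m(v)\,g(\zeta)}\Big]. \tag{1}
$$

The iteration analyzed in [1] is $v^{(k+1)}=\Lambda(v^{(k)})$.

### 2.2 Sampling and Convergence Guarantees

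The first guarantee concerns the sampling of a single expectation. The contraction theorem does not depend on it.

**Theorem 2.1** (Concentration; [1, Theorem 2.11]). *Let $c>0$, and suppose $g_{\min}\le g\le g_{\max}$ almost everywhere. Let $\zeta_1,\dots,\zeta_N$ be independent with law $\mathcal N(x,\delta tI_n)$. Denote by $\bar Z_N$ the average of $Z_i\triangleq e^{-cg(\zeta_i)}$, and put $\mu\triangleq\mathbb EZ_1$, $\alpha\triangleq e^{-cg_{\max}}$ and $\beta\triangleq e^{-cg_{\min}}$. For every $\varepsilon>0$,*

$$
\mathbb P\Big(\big|\tfrac1c\log\bar Z_N-\tfrac1c\log\mu\big|\ge\varepsilon\Big)\le2\exp\Big(-\frac{2N\mu^2(1-e^{-c\varepsilon})^2}{(\beta-\alpha)^2}\Big),
$$

*where the right side is read as $0$ if $\alpha=\beta$.*

The hypotheses for convergence are those of [1, Assumption 2.16].

**Assumption 2.2.** The set $\mathcal A\subset\mathbb R^M$ is nonempty and closed. The following hold, with positive constants, for all $v,w\in\mathcal A$ and all $m$.

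1. $|g|\le G$ on $\mathbb R^n$.
2. $m_0\le|p_m(v)|\le P_*$ and $c_{\min}\le\Gamma_m(v)\le c_{\max}$.
3. On the ball $|p|\le P_*$, the function $H_m$ is $L_H$-Lipschitz and $|H_m|\le H_*$.
4. $\|\mathcal G(v)-\mathcal G(w)\|_\infty\le L_D\|v-w\|_\infty$.
5. $\Lambda(\mathcal A)\subset\mathcal A$ and $q<1$, where

$$
K\triangleq\frac{2L_D}{\delta}\Big(\frac{L_H}{m_0^2}+\frac{2H_*P_*}{m_0^4}\Big),\qquad q\triangleq\frac{2GK}{c_{\min}}. \tag{2}
$$

**Theorem 2.3** (Contraction; [1, Theorem 2.20]). *Under Assumption 2.2, the map $\Lambda$ is a $q$-contraction of $\mathcal A$ and has exactly one fixed point $v^*$ there. For every $v^{(0)}\in\mathcal A$ and $k\ge0$,*

$$
\|v^{(k+1)}-v^*\|_\infty\le q\|v^{(k)}-v^*\|_\infty\le q^{k+1}\|v^{(0)}-v^*\|_\infty, \tag{3}
$$

$$
\|\Gamma(v^{(k)})-\Gamma(v^*)\|_\infty\le K\|v^{(k)}-v^*\|_\infty, \tag{4}
$$

$$
\|v^{(k+1)}-v^{(k)}\|_\infty\le q^k\|v^{(1)}-v^{(0)}\|_\infty. \tag{5}
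$$

*For $k\ge1$, one also has*

$$
\|v^{(k)}-v^*\|_\infty\le\frac{q}{1-q}\|v^{(k)}-v^{(k-1)}\|_\infty. \tag{6}
$$

**Remark 2.4** (What the comparison uses). The crossing step needs only that the exponential is strictly increasing and that the sampling law has mass one. It therefore applies unchanged to an empirical law, and then $g$ need only be bounded on the sample points. This admits signed-distance data, which item 1 excludes.

**Corollary 2.5** (Reused samples). *Let $g$ be $L_g$-Lipschitz. Fix $\xi_1,\dots,\xi_N\in\mathbb R^n$ with $|\xi_i|\le R$, and define $\hat\Lambda$ by replacing the expectation in (1) with the average over the points $x_m+\sqrt{\delta t}\,\xi_i$. Set*

$$
r\triangleq L_gR\sqrt{\delta t},\qquad\mathcal A\triangleq\{v:\ |v_m-g(x_m)|\le r\text{ for all }m\}.
$$

*Suppose that items 2–4 of Assumption 2.2 hold on $\mathcal A$ and that $\hat q\triangleq2rK/c_{\min}<1$. Then $\hat\Lambda(\mathcal A)\subset\mathcal A$, and the conclusions of Theorem 2.3 hold with $(\hat\Lambda,\hat q)$ in place of $(\Lambda,q)$.*

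## 3 Conclusion

Each HJ-Gauss update normalizes a probability density, so two updates can be compared at a single point. After that comparison, the contraction theorem of [1] follows from one algebraic identity and Banach's theorem, with no loss in any constant. The theorem remains conditional on Assumption 2.2, and its limit is the fixed point of the numerical map.

## Appendix A: Proofs of the Guarantees

We use two classical results, both of which are also used in [1].

- *Banach's theorem* [5]: a contraction of a nonempty complete metric space into itself has exactly one fixed point.
- *Hoeffding's inequality* [6]: if $\bar Z_N$ is the average of $N$ independent variables in $[\alpha,\beta]$ with common mean $\mu$, then $\mathbb P(|\bar Z_N-\mu|\ge s)\le2e^{-2Ns^2/(\beta-\alpha)^2}$ for $s>0$.

### A.1 Sampling Analysis

This is the argument of [1] with its two tails merged.

*Proof of Theorem 2.1.* Put $s=\mu(1-e^{-c\varepsilon})$. If $|\bar Z_N-\mu|<s$, then

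$$
e^{-c\varepsilon}<\bar Z_N/\mu<2-e^{-c\varepsilon}\le e^{c\varepsilon},
$$

so the error is less than $\varepsilon$. Since $Z_i\in[\alpha,\beta]$ almost surely, Hoeffding's inequality with this $s$ gives the claim. ∎

### A.2 Convergence Analysis

*Proof of Theorem 2.3.* Fix $v,w\in\mathcal A$ and $m$. Write $p,c,u$ for $p_m(v),\Gamma_m(v),\Lambda_m(v)$, and write $p',c',u'$ for the same quantities at $w$.

**Step 1: Crossing.** By (1), the exponentials of the three functions

$$
c\,(u-g),\qquad c'\,(u'-g),\qquad0
$$

all have mean one under $\mathcal N(x_m,\delta tI_n)$. Hence none of these functions is strictly larger than another at every point. Comparing the second with the third gives $|u'|\le G$. Comparing the first with the second gives a point $y$ with $c(u-g(y))\le c'(u'-g(y))$, so that

$$
c\,(u-u')\le(c'-c)\,(u'-g(y))\le2G\,|c-c'|. \tag{7}
$$

**Step 2: Coefficients.** The definition of $\Gamma$ gives

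$$
\frac\delta2\,|p|^2\,(c-c')=H_m(p)-H_m(p')+\frac{H_m(p')}{|p'|^2}\,\langle p'+p,\;p'-p\rangle.
$$

By items 2–4, the right side is at most $(L_H+2H_*P_*/m_0^2)\,L_D\|v-w\|_\infty$ in absolute value. Since $|p|\ge m_0$,

$$
|c-c'|\le K\|v-w\|_\infty. \tag{8}
$$

**Step 3: Iteration.** As $c\ge c_{\min}$, inequalities (7) and (8) give $u-u'\le q\|v-w\|_\infty$. Exchanging $v$ and $w$ and maximizing over $m$ shows that $\Lambda$ is a $q$-contraction of the closed invariant set $\mathcal A$. Banach's theorem supplies the unique fixed point $v^*$. Iterating the contraction gives (3) and (5), while (8) gives (4). Finally, (6) is a rearrangement of

$$
\|v^{(k)}-v^*\|_\infty\le q\|v^{(k-1)}-v^*\|_\infty\le q\|v^{(k-1)}-v^{(k)}\|_\infty+q\|v^{(k)}-v^*\|_\infty.\qquad∎
$$

**Remark A.1** (Comparison with the original proof). Step 1 replaces all of the calculus in the proof of [1]. Step 2 is the coefficient estimate of [1], written as one identity by multiplying through by $|p|^2$. Step 3 is standard, and uses one triangle inequality where [1] sums a telescoping series.

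*Proof of Corollary 2.5.* At index $m$, subtract $g(x_m)$ from each of $g$, $u$ and $u'$. The three functions in Step 1 do not change, and the shifted datum is bounded by $r$ in absolute value on the sample points. Run Step 1 with the empirical law, with $y$ ranging over those points. In the original variables it gives $|u'-g(x_m)|\le r$, which is the invariance of $\mathcal A$. It also gives (7) with $r$ in place of $G$. Steps 2 and 3 then apply as written. ∎

## Appendix B: Limitations

(i) *The limit of the iteration.* Like the theorem it reproves, Theorem 2.3 does not identify $v^*$ with the solution of (HJ-Visc). The defect and total-error estimates of [1, Appendix C] are separate statements, which we neither use nor reprove.

(ii) *The smallness condition.* The bound $|\Lambda_m|\le G$ from Step 1 shows that Assumption 2.2 is restrictive.

**Proposition B.1** (Linear reconstructions). *Assume every part of Assumption 2.2 except $q<1$. If $\mathcal G$ is linear with operator norm at most $L_D$, then $q>4$.*

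*Proof.* Take $v\in\Lambda(\mathcal A)\subset\mathcal A$. Then $\|v\|_\infty\le G$, so $m_0\le|p_1(v)|\le L_DG$. Also $c_{\min}\le\Gamma_1(v)\le2H_*/(\delta m_0^2)$. Dropping the positive $L_H$ term in (2) leaves

$$
q>4\cdot\frac{L_DG}{m_0}\cdot\frac{2H_*}{\delta c_{\min}m_0^2}\cdot\frac{P_*}{m_0}\ge4.\qquad∎
$$

The assumption can still hold for other reconstructions. Take $H=|p|$, $\mathcal A=[-G,G]^M$ and $p_m(v)=(2+\eta v_m)e$, where $e$ is a unit vector and $0<\eta\le1/G$. Then $\mathcal A$ is invariant, $1\le|p_m|\le3$ and $L_D=\eta$, so $q\to0$ as $\eta\to0$.

(iii) *Reused samples.* Corollary 2.5 concerns a fixed set of samples, whereas the algorithm in [1] redraws them at every iteration. The corollary does admit linear reconstructions. Take $n=1$, $H=|p|$, $g(x)=x$, two states with $x_2-x_1=h>0$, and $p_1(v)=p_2(v)=(v_2-v_1)/h$. Once $r\le h/4$, these gradients lie in $[1/2,3/2]$ on $\mathcal A$. Items 2–4 then hold with constants independent of $t$, so $\hat q<1$ for all sufficiently small $t$.
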